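# Semantic Communication in Multi-team Dynamic Games: Exact Mean-Field Equilibria and Sharp Nash Rates in the Regular Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Aggarwal, Zaman, Bastopcu and Başar, in which $N$ sensor–controller teams regulate linear plants over a shared channel and pay for each packet in proportion to the channel load. They showed that a Boltzmann-smoothed mean-field policy is an $\epsilon$-Nash equilibrium against sensor deviations. Their $\epsilon$ is a smoothing error plus $\mathcal O(\sigma_N)$, where $\sigma_N=N^{-1/2}+\epsilon_{P,N}$ and $\epsilon_{P,N}$ is the error in the type frequencies. We prove that the unsmoothed game has a unique mean-field team equilibrium for every horizon and communication weight, and that its Nash gap against the same deviations is $o(\sigma_N)$.

Our further results assume invertible dynamics, an input that acts on the penalized state, and a positive initial density with polynomial decay. The gap is then $\mathcal O(\sigma_N^{1+\theta})$ for some $\theta>0$. It is $\mathcal O(1/N+\epsilon_{P,N}^2)$ if the equilibrium is regular, meaning that the value of information has uniformly nonzero slope near the transmission threshold. Regularity holds for all scalar plants, and in every dimension for an open dense set of initial densities. For scalar plants the constant does not depend on the horizon, and with unimodal initial densities the bound also covers joint sensor–controller deviations. For horizons of at least four, every decentralized sensor profile has a gap of order at least $1/N$. In the regular case, sensors that use the public transmission record attain $\mathcal O(1/N^2)$.

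## I. Introduction

When many control loops share a wireless channel, each sensor must decide whether its measurement is worth the congestion charge. Aggarwal, Zaman, Bastopcu and Başar [1] modeled this as a game among $N$ teams, each consisting of a sensor and a controller. In the mean-field limit, a sensor should transmit when its value of information (VoI) is positive.

Because this rule is discontinuous, [1] replaces it by a Boltzmann rule with parameter $\alpha$. The smoothed equilibrium is shown to be unique if $2\alpha\lambda T<1$, where $\lambda$ is the communication weight and $T$ is the horizon. The main result [1, Theorem 2] bounds the gain of a deviating sensor, which may observe the past transmissions of all teams, by
$$\epsilon_a(\alpha)+\mathcal O\big(N^{-1/2}+\epsilon_{P,N}\big).$$
Making the smoothing error $\epsilon_a(\alpha)$ small requires a large $\alpha$, whereas the uniqueness condition requires a small one.

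In this paper we remove the smoothing and, for regular equilibria, determine the correct order in $N$. The channel load does fluctuate on the scale $N^{-1/2}$. However, such a fluctuation changes a sensor's decision only when its VoI is within $\mathcal O(N^{-1/2})$ of zero, so the resulting gain is of second order. The main work is to prove that near-ties are rare, although the VoI has no closed form and is not known to be convex.

### A. Related Works

*1) Value of information and team optimality.* The VoI rule is due to Soleymani, Baras and Hirche [2]. For scalar sources, rearrangement arguments show that symmetric thresholds remain optimal when the receiver exploits silence [3]–[5]. Appendix III adapts that method. Accounting for silence in the multi-team game is left open in [1, Section VIII].

*2) Approximate Nash equilibria in mean-field games.* Mean-field games originate in [6], [7], and our uniqueness proof is the monotonicity argument of [7]. Existence of randomized equilibria in discrete time is known in considerable generality [8]. For finite-horizon Lipschitz models with finite state and action sets, the general Nash bound is $\mathcal O(N^{-1/2})$ [9].

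Bounds of order $1/N$ are known for smooth continuous-time models [10]. Against full-information deviations, the closest results are those of Huang and Yang [11] and Liu [12] for linear-quadratic games. The master equation approximates $N$-player values to order $1/N$ when states are public [13], [14]. These results do not cover the present game, which has binary actions, private continuous states and no regularization.

*3) Margins and re-solving.* The idea that rare near-ties give fast rates comes from classification [15] and reinforcement learning [16], where the margin condition is a hypothesis. Here we derive it from the model. We also use the performance difference identity [17] and a perfect-information relaxation [18]. Re-solving a mean-field problem at every step is familiar from restless bandits [19].

Our contributions are as follows. Items 2–4 require the nondegeneracy Assumption 1. Deviations are by sensors, as in [1, Theorem 2], unless stated otherwise.

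1. An exact mean-field team equilibrium (MFTE) exists and is unique, with no smallness condition (Theorem 1). Its Nash gap is $o(N^{-1/2}+\epsilon_{P,N})$ (Theorem 2(a)).
2. The gap always improves by a power, and it is $\mathcal O(1/N+\epsilon_{P,N}^2)$ at regular equilibria (Theorem 2). These include all scalar instances and generic vector instances (Proposition 1). The scalar bound is uniform in $T$, and it covers joint deviations when the initial densities are unimodal.
3. For $T\ge4$, no decentralized sensor profile improves on the order $1/N$ (Theorem 3).
4. In the regular case, a re-solving policy that uses the information set of [1] has gap $\mathcal O(1/N^2)$ (Theorem 4).

### B. Organization of the paper

Sections II and III describe the finite-team and mean-field games. Section IV analyzes the MFTE, and Section V bounds its loss when the price is perturbed. Section VI contains the Nash bounds, and Section VII concludes. The longer proofs are in the Appendices.

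**Notations:** We write $\|x\|_Z^2=x^\top Zx$, $\operatorname{osc}h=\sup h-\inf h$ and $a_+=\max(a,0)$. Indicators are denoted by $\mathbb I[\cdot]$ and Lebesgue measure by $\operatorname{Leb}$. Positive constants $c,C$ may change from line to line and never depend on $N$.

## II. Finite-Team Game Problem

Team $i\in\{1,\dots,N\}$ has a publicly known type $\omega_i$ in a finite set $\Omega$. The empirical type distribution $\mathbb P_N$ converges to a distribution $\mathbb P$ with support $\Omega$. Put
$$\epsilon_{P,N}=\sum_{\omega}|\mathbb P_N(\omega)-\mathbb P(\omega)|,\qquad \sigma_N=N^{-1/2}+\epsilon_{P,N}.$$
The plant of team $i$ is
$$X^i_{k+1}=AX^i_k+BU^i_k+W^i_k,\qquad X_k^i\in\mathbb R^n,\quad U_k^i\in\mathbb R^m.$$
The noise has law $\mathcal N(0,K_W)$, with $K_W\succ0$ and density $\varphi$. The vector $X_0^i-\mathbb EX_0^i$ has an even density $\rho$ with finite covariance. All noises and initial states are independent. The data $A,B,K_W,\rho$ and the weights $Q\succeq0$, $R\succ0$ depend on the type, which we usually suppress.

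At slot $k$ the sensor chooses $\gamma_k^i\in\{0,1\}$. At slot $k+1$ the controller receives $X_k^i$ if $\gamma_k^i=1$, and an empty symbol otherwise. For $\lambda>0$, the cost is
$$J_i^N=\frac1T\,\mathbb E\sum_{k=0}^{T-1}\Big(\|X_k^i\|_Q^2+\|U_k^i\|_R^2+\lambda\gamma_k^i\,\frac1N\sum_{j=1}^N\gamma_k^j\Big).$$
We take $T\ge3$, since otherwise no transmission is useful. As $(\gamma^i_k)^2=\gamma^i_k$, the last term equals $\gamma_k^i\tilde p_k$, where
$$\tilde p_k=\frac\lambda N\Big(1+\sum_{j\ne i}\gamma_k^j\Big)\in[0,\lambda]\tag{1}$$
is the price faced by team $i$.

A controller knows its past inputs and received symbols. A *decentralized* sensor policy uses its own team's history, including the current state. A *centralized* sensor policy may also use the record $\mathcal H_k=(\gamma^j_{0:k-1})_{j\le N}$. Private randomization is allowed.

The following assumption is used only where stated.

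**Assumption 1.** For each type, $A$ is invertible, $QB\neq0$, and $0<\rho(e)\le C(1+\|e\|)^{-n-3}$ for all $e$.

Both numerical examples of [1] satisfy it when the initial states are Gaussian.

## III. Networked Mean-Field Team Game

Let $P_T=0$ and define
$$\hat R_k=R+B^\top P_{k+1}B,\quad L_k=\hat R_k^{-1}B^\top P_{k+1}A,\quad \Gamma_k=L_k^\top\hat R_kL_k,\quad P_k=Q+A^\top P_{k+1}A-\Gamma_k.$$
For every team policy of finite cost, completion of squares gives
$$\sum_{k}\mathbb E\big(\|X_k\|_Q^2+\|U_k\|_R^2\big)=J^\circ+\sum_k\mathbb E\|U_k+L_kX_k\|^2_{\hat R_k},\tag{2}$$
where $J^\circ$ does not depend on the policy.

Unless stated otherwise, controllers use the policy $\pi^*$ of [1]:
$$U_k=-L_kZ_k,\qquad Z_{k+1}=A\big((1-\gamma_k)Z_k+\gamma_kX_k\big)+BU_k,\qquad Z_0=\mathbb EX_0.$$
The error $e_k=X_k-Z_k$ then satisfies
$$e_{k+1}=(1-\gamma_k)Ae_k+W_k,\tag{3}$$
and under a sensor policy $\zeta$ the last sum in (2) equals $\mathcal E(\zeta):=\sum_k\mathbb E\|e_k\|^2_{\Gamma_k}$.

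Since $\Gamma_{T-1}=0$, transmissions in the last two slots do not affect $\mathcal E$. These slots therefore carry no load in a mean-field equilibrium, and a deviating team loses nothing by staying silent in them. Put $\bar k=T-3$ and $\mathcal K=\{0,\dots,\bar k\}$. All policies constructed below are silent after $\bar k$.

**Problem 1 (Representative team).** Given a price vector $p\in[0,\lambda]^{\mathcal K}$, find
$$v(p)=\min_{\zeta\ \text{decentralized}}\{\mathcal E(\zeta)+p\cdot g(\zeta)\},\qquad g(\zeta):=(\mathbb E\gamma_k)_{k\in\mathcal K}.$$

We call $\mathcal R(\zeta,p)=\mathcal E(\zeta)+p\cdot g(\zeta)-v(p)$ the *regret* of $\zeta$ at $p$.

**Definition 1.** An MFTE consists of a trajectory $g^*$ and policies $\zeta^{*,\omega}$ that solve Problem 1 at $p^*=\lambda g^*$ and satisfy $g^*=\sum_\omega\mathbb P(\omega)g(\zeta^{*,\omega})$.

## IV. Mean-Field Team Equilibrium Analysis

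Let $F_k(x;p)$ be the optimal cost from slot $k+1$ onward when $e_{k+1}=x+W_k$. Starting from $V_{\bar k+1}(e)=\|e\|^2_{\Gamma_{\bar k+1}}$, dynamic programming gives, for $k\in\mathcal K$,
$$F_k(x)=\mathbb EV_{k+1}(x+W),\qquad V_k(e)=\|e\|^2_{\Gamma_k}+\min\{F_k(Ae),\,p_k+F_k(0)\}.\tag{4}$$
Note that $F_k$ depends only on the prices after slot $k$. Define
$$\operatorname{VoI}_k(e;p)=F_k(Ae;p)-F_k(0;p)-p_k,$$
and let $\zeta^p$ be the policy $\gamma_k=\mathbb I[\operatorname{VoI}_k(e_k;p)>0]$. Unlike [1], we break ties in favor of silence.

**Lemma 1.** Let $p\in[0,\lambda]^{\mathcal K}$ and $k\in\mathcal K$.

(a) We have
$$\operatorname{VoI}_k(e;p)=\|Ae\|^2_{\Gamma_{k+1}}+G_k(e)-G_k(0)-p_k,\qquad G_k(e)=\mathbb Eh_{k+1}(Ae+W),\tag{5}$$
where $h_{k+1}$ is even, $h_{k+1}(0)=0$ and $\operatorname{osc}h_{k+1}\le\lambda(\bar k-k)$. The function $\operatorname{VoI}_k(\cdot;p)$ is even and real analytic, and its Hessian is bounded uniformly in $e$ and $p$. Both $\operatorname{VoI}_k$ and $\nabla_e\operatorname{VoI}_k$ are Lipschitz in $p$, uniformly in $e$.

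(b) For every decentralized $\zeta$,
$$\mathcal R(\zeta,p)=\sum_{k\in\mathcal K}\mathbb E\Big[|\operatorname{VoI}_k(e_k;p)|\;\mathbb I[\gamma_k\ne\zeta_k^p(e_k)]\Big].\tag{6}$$

(c) If $\operatorname{VoI}_k(\cdot;p)\not\equiv0$, which holds whenever $p_k>0$, then $\sup_\zeta\Pr(|\operatorname{VoI}_k(e_k;p)|\le t)\to0$ as $t\downarrow0$.

*Proof.* (a) Put $h_{\bar k+1}=0$ and $h_k(e)=\min\{F_k(Ae)-F_k(0),p_k\}$. Then (4) gives (5) and $-\operatorname{osc}h_{k+1}\le h_k\le\lambda$. The stated properties of $h_k$ follow by induction. A Gaussian convolution of a bounded function is real analytic and has bounded derivatives. Finally, $F_k(x;\cdot)$ is a minimum of affine functions with slopes in $[0,1]^{\mathcal K}$. Hence $h_k$ is Lipschitz in $p$ uniformly in $e$, and (5) gives the last claim.

(b) Telescope (4) along the trajectory of $\zeta$.

(c) By (3), $e_k$ always equals one of $k+1$ fixed random vectors, indexed by the last transmission time or by the absence of any transmission. Each has a density and a finite second moment. A nonzero analytic function has a null zero set, which gives the limit. If $p_k>0$, then $\operatorname{VoI}_k(0;p)=-p_k\neq0$. ∎

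Write $g(p)=\sum_\omega\mathbb P(\omega)g(\zeta^{p,\omega})$. Adding the optimality inequalities at two prices gives
$$(p-p')\cdot(g(p)-g(p'))\le0.\tag{7}$$
The same holds for any other choice of optimal policies.

Now let $g'$ be the load map of a population with different type weights or initial laws. If $p=\lambda g(p)$ and $p'=\lambda g'(p')$, then (7) for $g'$ and the Cauchy–Schwarz inequality give
$$\|p-p'\|\le\lambda\|g(p)-g'(p)\|.\tag{8}$$

**Theorem 1.** For every $\lambda>0$ and $T\ge3$ there is an MFTE, and it is unique up to almost sure equality of actions. Its sensor policy is $\zeta^*=\zeta^{p^*}$.

*Proof.* See Appendix I. We obtain a fixed point with a small positive toll, which excludes ties, and let the toll tend to zero. Uniqueness follows from (7). ∎

Under Assumption 1 we have $\Gamma_{k+1}\ne0$ for $k\in\mathcal K$, because $P_{k+2}\succeq Q$ and $B^\top QB\ne0$. By (5), silence implies $\|Ae\|^2_{\Gamma_{k+1}}\le\lambda T$, which confines $e$ to a slab. The Gaussian measure of a translated slab is largest when the slab is centered. Hence there is $q>0$ such that, for all $p,k,x$ and all types,
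$$\Pr(\operatorname{VoI}_k(x+W;p)>0)\ge q,\qquad \Pr(\operatorname{VoI}_0(e_0;p)>0)\ge q.\tag{9}$$
In particular $p_k^*\ge\lambda q$. Small errors then lead to silence, so $p^*\in(0,\lambda)^{\mathcal K}$.

**Definition 2.** A price $p$ is *regular* if, for every type and every $k\in\mathcal K$,
$$\inf_e\big(|\operatorname{VoI}_k(e;p)|+\|\nabla_e\operatorname{VoI}_k(e;p)\|\big)>0.$$
The MFTE is regular if $p^*$ is regular.

By Lemma 1(a), the regular prices form a relatively open set.

**Proposition 1.** Suppose Assumption 1 holds.

(a) If $n=1$, the MFTE is regular.

(b) Fix any $n$ and all data other than the initial densities. Among the tuples $(\rho^\omega)_\omega$ of even densities allowed by Assumption 1, those with a regular MFTE form an open and dense set in the $L^1$ metric.

*Proof.* See Appendix II. For (b), we show that regular prices are dense, and that every price near $p^*$ is the equilibrium price for a nearby initial density. ∎

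## V. Performance of Mean-Field Approximation

The first lemma quantifies how rare near-ties are. It is proved in Appendix II.

**Lemma 2.** Suppose Assumption 1 holds. There are $M<\infty$ and $\theta\in(0,1]$ such that
$$\Pr(|\operatorname{VoI}_k(e;p)|\le t)\le Mt^\theta\qquad(t>0)\tag{10}$$
for all types, all $k\in\mathcal K$ and all $p\in[0,\lambda]^{\mathcal K}$, whenever the law of $e$ is $\rho$ or a mixture of the laws $\mathcal N(x,K_W)$.

On a neighborhood of a regular price one can take $\theta=1$. If $n=1$ and $p=p^*$, one can take $\theta=1$, with both $M$ and the constant $q$ in (9) independent of $T$.

By (3), the bound (10) applies to $e_k$ under every policy. The next lemma turns such a bound into a bound on the loss from using $\zeta^*$ at the wrong price.

**Lemma 3.** Fix a type. Let $w$ be a nondecreasing function such that $\Pr(|\operatorname{VoI}_k(e_k;p^*)|\le t)\le w(t)$ for all policies and all $k$ with $\operatorname{VoI}_k(\cdot;p^*)\not\equiv0$. Let $q\ge0$ satisfy the first inequality in (9) at $p^*$. For $p\in[0,\lambda]^{\mathcal K}$, put $\delta=p-p^*$ and
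$$d_j=|\delta_j|+\sum_{k>j}(1-q)^{k-j-1}|\delta_k|.$$
Then
$$\mathcal R(\zeta^*,p)\le\sum_{j\in\mathcal K}\int_0^{d_j}w(t)\,dt.$$

*Proof.* Let $\zeta$ be optimal at $p$. By Lemma 4 in Appendix I, we may assume that $\zeta$, like $\zeta^*$, is silent in every slot with $\operatorname{VoI}_k(\cdot;p^*)\equiv0$. (Under Assumption 1 there are no such slots.) Along the trajectory of $\zeta$, let $D_j=\{\gamma_j\ne\zeta_j^*(e_j)\}$.

For $j<k$, let $u_{j,k}(x)$ be the probability that $\zeta^*$ transmits at $k$ when started from $e_{j+1}=x+W_j$. Then
$$u_{j-1,k}(x)=\mathbb E\,u_{j,k}\big((1-\gamma_j)Ae_j\big),$$
and the argument on the right is $0$ with probability at least $q$, whatever $x$ is. Therefore $\operatorname{osc}u_{j,k}\le(1-q)^{k-j-1}$.

Let $\zeta^{(j)}$ follow $\zeta$ before slot $j$ and $\zeta^*$ from slot $j$ onward. The policies $\zeta^{(j)}$ and $\zeta^{(j+1)}$ differ only on $D_j$. Their loads thus differ by at most $\Pr(D_j)$ at slot $j$, and by at most $\Pr(D_j)\operatorname{osc}u_{j,k}$ at slot $k>j$. Summing over $j$ gives
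$$\delta\cdot\big(g(\zeta^*)-g(\zeta)\big)\le\sum_jd_j\Pr(D_j).$$
By (6),
$$\mathcal R(\zeta^*,p)=\delta\cdot\big(g(\zeta^*)-g(\zeta)\big)-\mathcal R(\zeta,p^*)\le\sum_j\mathbb E\big[(d_j-|\operatorname{VoI}_j(e_j;p^*)|)\,\mathbb I[D_j]\big].$$
The $j$th term is zero if $\operatorname{VoI}_j\equiv0$. Otherwise it is at most $\mathbb E(d_j-|\operatorname{VoI}_j|)_+\le\int_0^{d_j}w$. ∎

## VI. Approximate Nash Equilibrium Analysis

**Definition 3.** For a profile $\xi$ of sensor policies, with all controllers using $\pi^*$, let $\operatorname{gap}_N(\xi)$ be the supremum of the cost reductions that a single team can obtain by switching to a centralized sensor policy. The *joint gap* also allows that team to change its controller.

The first of these is the quantity bounded in [1, Theorem 2]. For the second, the deviating controller may exploit the information carried by silence.

**Theorem 2.** Let every team use the MFTE policy $\zeta^*$.

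(a) We have $\operatorname{gap}_N(\zeta^*)=o(\sigma_N)$.

(b) Under Assumption 1, $\operatorname{gap}_N(\zeta^*)\le C\sigma_N^{1+\theta}$ for some $\theta\in(0,1]$.

(c) Under Assumption 1, if the MFTE is regular, then
$$\operatorname{gap}_N(\zeta^*)\le C\Big(\frac1N+\epsilon_{P,N}^2\Big).$$

(d) Under Assumption 1 with $n=1$, the bound in (c) holds with $C$ independent of $T$. If in addition each $\rho^\omega$ is nonincreasing in $|e|$, it holds for the joint gap.

*Proof.* Fix team $i$. The other teams are decentralized, so the price $\tilde p$ in (1) is a function of their noises and initial states alone. Conditionally on these variables, any deviation of team $i$ is a decentralized policy facing a deterministic price. Hence every deviation satisfies
$$TJ_i^N\ge J^\circ+\mathbb Ev(\tilde p).\tag{11}$$
Without a deviation, independence gives $TJ_i^N=J^\circ+\mathcal E(\zeta^*)+\mathbb E\tilde p\cdot g(\zeta^*)$. The gain of team $i$ is therefore at most $T^{-1}\mathbb E\mathcal R(\zeta^*,\tilde p)$.

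Let $\delta=\tilde p-p^*$. Then $\operatorname{Var}\delta_k\le\lambda^2/(4N)$ and $|\mathbb E\delta_k|\le\lambda(1/N+\epsilon_{P,N})$, so
$$\mathbb E\delta_k^2\le2\lambda^2\sigma_N^2.\tag{12}$$

For (a), apply Lemma 3 with $q=0$. By Lemma 1(c), we can choose $w\le1$ with $w(0+)=0$. Since $d_j\le\|\delta\|_1$, the gain is at most
$$\mathbb E\big[\|\delta\|_1w(\|\delta\|_1)\big]\le\big(\mathbb E\|\delta\|_1^2\big)^{1/2}\big(\mathbb E\,w(\|\delta\|_1)^2\big)^{1/2}=o(\sigma_N).$$

For the other parts, take $w(t)=Mt^\theta$ from Lemma 2 and $q>0$ from (9). Young's convolution inequality gives $\|d\|_{1+\theta}\le(1+1/q)\|\delta\|_{1+\theta}$. Lemma 3, (12) and Jensen's inequality now give
$$\operatorname{gap}_N(\zeta^*)\le\frac{M}{1+\theta}\Big(\sqrt2\,\lambda\,(1+1/q)\,\sigma_N\Big)^{1+\theta}.\tag{13}$$
The three cases of Lemma 2 yield (b), (c) and the first claim of (d).

For joint deviations, condition also on team $i$'s randomization. Proposition 2 in Appendix III shows that (11) still holds, and the rest of the proof is unchanged. ∎

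Teams that know $\mathbb P_N$ can use it in place of $\mathbb P$. By (8), the resulting price tends to $p^*$. In the regular case, (13) then gives a decentralized profile with gap $\mathcal O(1/N)$. The next theorem shows that this order is optimal.

**Theorem 3.** Suppose Assumption 1 holds and $T\ge4$. There are $c>0$ and $N_0$ such that, for $N\ge N_0$, every profile $\xi$ of decentralized sensor policies satisfies $\operatorname{gap}_N(\xi)\ge c/N$. The policies may be randomized and may depend on the team and on $N$.

*Proof.* We may assume $\operatorname{gap}_N(\xi)\le1/N$. All $o(1)$ terms below are uniform over such profiles and over teams.

*Step 1: every team is close to $\zeta^*$.* Let $g^j=g(\xi^j)$, $\bar g=N^{-1}\sum_jg^j$ and $g^{*,j}=g(\zeta^{*,\omega_j})$. The expected price of team $j$ is $p^j=\lambda\bar g+\mathcal O(1/N)$. Switching to $\zeta^*$ gains at most $1/N$, so
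$$0\le\mathcal R(\xi^j,p^*)\le T/N+(p^*-p^j)\cdot(g^j-g^{*,j}).\tag{14}$$
Averaging over $j$ gives $\lambda\|\bar g-g^*\|^2=o(1)$. Thus $p^j=p^*+o(1)$, and (14) gives $\mathcal R(\xi^j,p^*)=o(1)$ for each $j$.

By (6) and (10), the probability that $\xi^j$ disagrees with the rule $\zeta^*$ in a given slot is at most $Mt^\theta+\mathcal R(\xi^j,p^*)/t$ for every $t>0$. Hence $\xi^j$ and $\zeta^*$ produce the same actions on $\mathcal K$ with probability $1-o(1)$.

*Step 2: the load is partly predictable.* Put
$$\beta_j=\Pr(\gamma^j_{\bar k}=1\mid\gamma^j_{\bar k-1}=0)-\Pr(\gamma^j_{\bar k}=1\mid\gamma^j_{\bar k-1}=1).$$
Under $\zeta^*$, both actions have positive probability at $\bar k-1$. At $\bar k$, the sensor transmits exactly when
$$Y:=\|Ae_{\bar k}\|^2_{\Gamma_{\bar k+1}}>p^*_{\bar k}.$$
After a transmission, $e_{\bar k}=W$. After silence, $e_{\bar k}=x+W$, where $x=Ae_{\bar k-1}$ has a density, so $\Gamma_{\bar k+1}Ax\ne0$ almost surely.

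Given $x$, whitening and diagonalizing expresses $Y$ as a positively weighted sum of independent squared unit-variance normals. A nonzero mean in any of them strictly increases $\Pr(Y>s)$ for $s>0$. Thus $\beta_j>0$ under $\zeta^*$ for every type. By Step 1, under $\xi$ we have $\beta_j\ge c$ and $\operatorname{Var}\gamma^j_{\bar k-1}\ge c$ for large $N$.

Fix a team $i$. The forecast
$$\Delta:=\mathbb E\big[\tilde p_{\bar k}\mid(\gamma^j_{\bar k-1})_{j\neq i}\big]-p^i_{\bar k}=-\frac\lambda N\sum_{j\ne i}\beta_j\big(\gamma^j_{\bar k-1}-g^j_{\bar k-1}\big)$$
satisfies $\mathbb E\Delta=0$, $|\Delta|\le\lambda$ and $\mathbb E\Delta^2\ge c/N$.

*Step 3: the forecast is profitable.* Let team $i$ follow $\zeta^{p^i}$ before $\bar k$, and transmit at $\bar k$ exactly when $Y>s+\Delta$, where $s=p^i_{\bar k}$. This is a centralized policy, and $\Delta$ is independent of $(Y,\gamma^i_{\bar k-1})$. Under $\xi$ we have $TJ_i^N\ge J^\circ+v(p^i)$. The new policy improves on that value by
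$$\mathbb E(Y-s-\Delta)_+-\mathbb E(Y-s)_+.$$

By Jensen's inequality, this difference is nonnegative conditionally on $(Y,\gamma^i_{\bar k-1})$. Keep only the event $\gamma^i_{\bar k-1}=1$, which has probability at least $q$. The difference is then at least $q\,\mathbb E[\Phi(s+\Delta)-\Phi(s)]$, where
$$\Phi(s)=\mathbb E\big(\|AW\|^2_{\Gamma_{\bar k+1}}-s\big)_+.$$
The function $\Phi$ is convex. On $(0,\infty)$, $\Phi''$ is the density of $\|AW\|^2_{\Gamma_{\bar k+1}}$, which is positive and continuous. Since $s\to p^*_{\bar k}>0$, we get
$$\Phi(s+z)-\Phi(s)-\Phi'(s)z\ge cz^2\qquad(|z|\le\lambda).$$
The gain is therefore at least $c\,\mathbb E\Delta^2/T$, which proves the claim. ∎

The obstruction in Theorem 3 disappears when all sensors use the public record, as in the following policy.

**Re-solving policy $\xi^{\rm rs}$.** Start from the beliefs $b_0^j=\rho^{\omega_j}$. At each slot $k\in\mathcal K$:

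1. Consider the mean-field game on slots $k,\dots,\bar k$ whose population gives mass $1/N$ to each pair (type $\omega_j$, error law $b^j_k$). Let $p^{[k]}$ be its equilibrium price, given by Theorem 1.
2. Sensor $j$ transmits exactly when $\operatorname{VoI}_k(e_k^j;p^{[k]})>0$.
3. If it transmits, set $b^j_{k+1}=\mathcal N(0,K_W)$. Otherwise let $b^j_{k+1}$ be the law of $Ae+W$, where $e\sim b^j_k$ is conditioned on $\operatorname{VoI}_k(e;p^{[k]})\le0$.

Under Assumption 1 both actions have positive probability under each belief, so the update is defined after every record. The beliefs and prices are functions of $\mathcal H_k$. Teams with the same type and the same last transmission time have the same belief, so there are at most $|\Omega|T$ belief classes.

**Theorem 4.** If Assumption 1 holds and the MFTE is regular, then $\operatorname{gap}_N(\xi^{\rm rs})=\mathcal O(1/N^2)$.

*Proof.* See Appendix IV. The computed action values are within $\mathcal O(1/N)$ of the true ones. By Lemma 2, an error of this size changes a decision with probability $\mathcal O(1/N)$. ∎

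## VII. Conclusion & Discussions

The shared-channel game has a unique exact MFTE, and no smoothing is needed for a Nash guarantee. Under Assumption 1, at a regular equilibrium with $T\ge4$, the smallest gap attainable by decentralized sensors is $\Theta(1/N)$. Using the public record reduces it to $\mathcal O(1/N^2)$. For scalar plants with unimodal initial densities, Theorem 2(d) also answers the question in [1] about controllers that learn from silence.

Three questions remain. First, we do not know whether a vector plant satisfying Assumption 1 can have a nonregular equilibrium. For such an equilibrium we prove only the exponent $1+\theta$. Second, our bounds for $n\ge2$, and Theorems 3 and 4, keep the controller fixed at $\pi^*$. Third, uniformity in $T$ is proved only in Theorem 2(d).

## Appendix I

This appendix does not use Assumption 1.

*Proof of Theorem 1.* Let $0<\eta<\lambda$. On $[\eta,\lambda]^{\mathcal K}$, ties have probability zero by Lemma 1(c). The VoI is continuous in $p$, so dominated convergence shows that $g$ is continuous on this cube. Brouwer's theorem gives a point with
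$$p^\eta=\eta\mathbf 1+(\lambda-\eta)g(p^\eta).$$
Along a sequence $\eta\downarrow0$ we have $p^\eta\to p^*$, and hence $g(p^\eta)\to p^*/\lambda$.

Let $\zeta^\circ$ follow the rule $\zeta^{p^*}$ in slots with $p_k^*>0$ and be silent in the others. By induction on $k$, the actions under $\zeta^{p^\eta}$ converge in probability to those under $\zeta^\circ$. If $p_k^*>0$, this is because ties are null. If $p_k^*=0$, it is because every type's transmission probability tends to zero.

The error costs are dominated, by the proof of Lemma 1(c), and $v$ is continuous. Thus $\zeta^\circ$ is optimal at $p^*$ and has mean load $p^*/\lambda$, so it is an MFTE. By (6), $\operatorname{VoI}_k(e_k;p^*)\le0$ almost surely in the slots with $p^*_k=0$. Hence $\zeta^\circ=\zeta^{p^*}$ almost surely.

If $p$ and $p'$ are equilibrium prices, (7) gives $\|p-p'\|^2\le0$. Any equilibrium policy is silent where $p_k^*=0$, since the load there is zero. In the other slots it agrees with $\zeta^{p^*}$, by (6) and Lemma 1(c). ∎

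**Lemma 4.** If $\operatorname{VoI}_k(\cdot;p^*)\equiv0$ for some type, then $\Gamma_jA^{j-k}=0$ for that type and all $j>k$. Consequently, any policy can be made silent at $k$ without increasing its cost at any nonnegative price.

*Proof.* We use backward induction on $k$. The hypothesis gives $p^*_k=0$ and $F_k(Ae)=F_k(0)$ for all $e$. Suppose that $j>k$ is the first index with $\Gamma_jA^{j-k}\neq0$, and choose $u$ with $\Gamma_jA^{j-k}u\ne0$. We have $j>k+1$, since otherwise $F_k(Ae)$ would be unbounded.

Start an optimal policy from $e_{k+1}=sAu+W_k$. Its cost is $F_k(0)$ for every $s$. Its probability of staying silent throughout $k+1,\dots,j-1$ therefore tends to zero as $s\to\infty$.

Now start from $e_{k+1}=W_k$ and use the same first transmission time, viewed as a function of the noise and truncated at $j-1$. Continue optimally afterward. The shift does not affect error costs before $j$, so this policy costs at most $F_k(0)+o(1)$. It surely transmits before $j$.

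On the other hand, each $t$ with $k<t<j$ has $\Gamma_jA^{j-t}\ne0$, so $\operatorname{VoI}_t\not\equiv0$ by induction. Moreover, $\operatorname{VoI}_t$ is negative on some open set. If $p_t^*>0$, this holds near $0$. If $p_t^*=0$, the equilibrium load is zero and $e_t$ has a positive density, so $\operatorname{VoI}_t\le0$ everywhere.

Hence, for some $c>0$, the trajectory without transmissions has $\operatorname{VoI}_t\le-c$ at all these slots with positive probability. By (6), every policy that surely transmits before $j$ has regret bounded away from zero. This contradicts the preceding construction.

For the last claim, set $\gamma_k=0$ and keep all other actions unchanged as functions of the noise, the initial state and the randomization. Each later error $e_j$ changes by $0$ or by $A^{j-k}e_k$, and neither change affects the cost. ∎

## Appendix II

*Proof of Lemma 2 and Proposition 1(a).* Write $f=\operatorname{VoI}_k(\cdot;p)$. Sum the suprema of a density over the unit lattice cubes. This sum is finite for $\rho$, and it is bounded uniformly in $x$ for $\varphi(\cdot-x)$. To prove (10), it therefore suffices to bound $\operatorname{Leb}\{|f|\le t\}$ by $Ct^\theta$ in every unit cube, for small $t$.

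*General prices.* Choose a unit vector $u$ with $a:=\|Au\|^2_{\Gamma_{k+1}}>0$. Put $D=\lambda T$ and $\beta=\|K_W^{-1/2}Au\|$. For any $e$, let $\psi(s)=f(e+su)$ and $G(s)=G_k(e+su)$. Differentiating the Gaussian density $j$ times produces the $j$th Hermite polynomial, whose Gaussian $L^2$ norm is $\sqrt{j!}$. Hence
$$\psi''=2a+G'',\qquad |G^{(j)}|\le D\beta^j\sqrt{j!}.\tag{15}$$

Let $L=D\beta/a$. The average of $\psi''$ over $[-L,L]$ is at least $2a-D\beta/L=a$, so $\psi''\ge a$ somewhere in this interval. Choose $r\ge2$ such that
$$\frac{D\beta^{r+1}\sqrt{(r+1)!}\;L^{r-1}}{(r-1)!}\le\frac a2.$$
Taylor's formula for $\psi''$ at $0$ then gives
$$\max_{2\le j\le r}|\psi^{(j)}(0)|\ge c_0:=\tfrac12a\exp(-L).$$
This holds for every $e$ and $p$. By (15), every line in direction $u$ can therefore be cut into segments of a fixed length, on each of which some derivative of order $j\in[2,r]$ has modulus at least $c_0/2$.

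We now use the one-dimensional sublevel estimate [20]: if $|\psi^{(j)}|\ge c$ on an interval $I$, then
$$\operatorname{Leb}\{s\in I:|\psi(s)|\le t\}\le C_j(t/c)^{1/j}.$$
Together with Fubini's theorem, it gives the required bound with $\theta=1/r$.

*Regular prices.* Near a regular price, $|f|+\|\nabla f\|\ge s_0>0$ uniformly. Divide each unit cube into a fixed number of small cubes, and let $t\le s_0/2$. A small cube that meets $\{|f|\le t\}$ contains a point where $|\partial_lf|\ge s_0/(2\sqrt n)$ for some $l$. The Hessian is bounded, so $|\partial_lf|\ge s_0/(4\sqrt n)$ throughout that cube if the division is fine enough. Fubini's theorem gives $\theta=1$.

*Scalar plants.* For $n=1$, Gaussian convolution preserves the class of even functions that are nondecreasing in $|e|$. By induction, $F_k,V_k,h_k,G_k$ belong to this class, and $0\le h_k\le\lambda$. With $b=BR^{-1}B^\top>0$,
$$a_k:=A^2\Gamma_{k+1}=\frac{A^4bP_{k+2}^2}{1+bP_{k+2}}\ge a:=\frac{A^4bQ^2}{1+bQ}>0.$$
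Thus $f(e)\ge ae^2-\lambda$. So (9) holds with $q$ equal to the minimum over types of $\Pr(aW^2>\lambda)$ and $\Pr(ae_0^2>\lambda)$.

Let $p=p^*$, so that $p_k\ge\lambda q$, and put $a'=\lambda A^2/K_W$. The derivative bound (15) now holds with $D=\lambda$. Since $G_k'(0)=0$, it gives $G_k(e)-G_k(0)\le a'e^2$. If $|f(e)|\le\lambda q/2$, it follows that $(a_k+a')e^2\ge\lambda q/2$, and hence
$$|f'(e)|\ge2a_k|e|\ge\kappa:=a\sqrt{\frac{2\lambda q}{a+a'}}.$$
This proves regularity.

Since $f$ is monotone on each half-line, $\operatorname{Leb}\{|f|\le t\}\le4t/\kappa$ for $t\le\lambda q/2$. Therefore (10) holds with $\theta=1$ and with $M$ equal to the maximum over types of
$$\max\Big\{\frac{4\|\rho\|_\infty}{\kappa},\ \frac{4\|\varphi\|_\infty}{\kappa},\ \frac2{\lambda q}\Big\}.$$
Neither $M$ nor $q$ depends on $T$. ∎

*Proof of Proposition 1(b).* The set of regular prices is open and does not depend on the initial densities. By (8), $p^*$ depends continuously on these densities in $L^1$. This proves openness. We prove density in two steps.

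*Step 1: regular prices are dense.* Fix a type, a slot $k$ and the prices after $k$. Call $z$ *exceptional* if $F_k(x_\nu)\to z$ and $\nabla F_k(x_\nu)\to0$ along some sequence $x_\nu$. We show that the exceptional values form a null set.

Put $C_j=p_j+F_j(0)$ for $k<j\le\bar k$ and $C_{\bar k+1}=0$. Let $\Lambda_j=\Gamma_j^{1/2}A^{j-k-1}$, and let $w_j$ be the noise accumulated in $e_j$ from $W_k,\dots,W_{j-1}$ under silence. For $k+1\le l\le\bar k+1$, define
$$F^l(x)=\min_{k+1\le\tau\le l}\mathbb E\Big[\sum_{j=k+1}^\tau\|\Lambda_jx+\Gamma_j^{1/2}w_j\|^2+C_\tau\Big],$$
where the minimum is over stopping times of the noise. Then $F^l\ge F^{\bar k+1}=F_k$, and $F^l$ depends on $x$ only through $(\Lambda_jx)_{j\le l}$. Each $F^l$ is a quadratic plus a Gaussian convolution of a bounded function. It is therefore smooth with bounded Hessian.

Given a sequence $x_\nu$ as above, pass to a subsequence along which each $\|\Lambda_jx_\nu\|$ is bounded or tends to infinity. Let $l$ be the largest index such that these norms are bounded for all $j\le l$. We have $l\ge k+1$, because $F_k(x)\ge\|\Lambda_{k+1}x\|^2$.

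We claim that $F^l-F_k\to0$ uniformly on the unit balls around $x_\nu$. This is trivial if $l=\bar k+1$. Otherwise, $F_k$ stays bounded on those balls while $\|\Lambda_{l+1}x\|\to\infty$. The optimal stopping time for $F_k(x)$ must then satisfy $\Pr(\tau>l)\to0$ uniformly. Using $\min(\tau,l)$ gives $0\le F^l-F_k\le C_l\Pr(\tau>l)$, which proves the claim.

Since the Hessians are bounded, the claim implies $F^l(x_\nu)\to z$ and $\nabla F^l(x_\nu)\to0$. Project $x_\nu$ onto the orthogonal complement of $\bigcap_{j\le l}\ker\Lambda_j$. This leaves $F^l$ and its gradient unchanged and makes the sequence bounded. Thus $z$ is a critical value of one of the finitely many functions $F^l$. By Sard's theorem, such values form a null set.

As $A$ is invertible, Definition 2 can fail at slot $k$ only if $p_k+F_k(0)$ is exceptional. Choosing $p_{\bar k},\dots,p_0$ successively outside finitely many null sets proves density.

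*Step 2: nearby prices are equilibrium prices.* Fix a type $\omega$. Let $u_k(e;p)=\Pr(\gamma_k=1\mid e_0=e)$ under $\zeta^p$. These functions are even and bounded. Since ties are null, they are continuous in $p$ as elements of $L^1(\rho)$. Let $\bar u(p)$ and $\Sigma(p)$ be the mean and covariance of $u=(u_k)_{k\in\mathcal K}$ under $\rho$.

We show that $\Sigma(p^*)$ is nonsingular. Suppose $b\cdot u(\cdot;p^*)$ is constant almost everywhere. Under $\zeta^*$, put
$$\psi_j(e)=\mathbb E\Big[\sum_{k\ge j}b_k\gamma_k\,\Big|\,e_j=e\Big],\qquad \Psi_j=\psi_{j+1}*\varphi.$$
Then $\psi_j(e)=\Psi_j(Ae)$ on the silence set, and $\psi_j(e)=b_j+\Psi_j(0)$ on the transmission set. Both sets have nonempty interior.

If $\psi_j$ is almost everywhere constant, analyticity and the invertibility of $A$ make $\Psi_j$ constant. It follows that $b_j=0$. It also follows that $\psi_{j+1}$ is almost everywhere constant, because Gaussian convolution is injective on bounded functions. Induction from $j=0$ gives $b=0$.

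For $p$ near $p^*$, define
$$b(p)=\big(\mathbb P(\omega)\Sigma(p)\big)^{-1}\big(p/\lambda-g(p)\big),\qquad \rho_p=\rho\,\big[1+b(p)\cdot(u(\cdot;p)-\bar u(p))\big].$$
As $p\to p^*$, we have $b(p)\to0$. So $\rho_p$ is an even probability density satisfying Assumption 1, and it tends to $\rho$ in $L^1$. Replacing $\rho$ by $\rho_p$ changes the load at $p$ to $g(p)+\mathbb P(\omega)\Sigma(p)b(p)=p/\lambda$. Thus $p$ is the new equilibrium price. By Step 1, it can be chosen regular. ∎

## Appendix III

The following argument adapts the rearrangement method of [3]–[5] to time-varying weights and prices.

**Proposition 2.** Suppose Assumption 1 holds, $n=1$, and $\rho$ is nonincreasing in $|e|$. For every $p\in[0,\lambda]^{\mathcal K}$, every deterministic pair of a controller and a decentralized sensor satisfies
$$\sum_k\mathbb E\big(\|X_k\|_Q^2+\|U_k\|_R^2\big)+\sum_{k\in\mathcal K}p_k\mathbb E\gamma_k\ge J^\circ+v(p).$$

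*Proof.* Assume the cost is finite. Define $Z_k$ by the recursion of Section III with the actual inputs, so that (3) still holds. For $k\le\bar k+1$, the Cauchy–Schwarz inequality gives
$$\|U_k+L_kX_k\|^2_{\hat R_k}\ge\Gamma_k(e_k-m_k)^2,\qquad m_k:=-L_k^\top\hat R_kU_k/\Gamma_k-Z_k.$$
The offset $m_k$ is known to the controller. Given the history up to a transmission, the offsets used up to and including the next transmission slot are fixed numbers, since only empty symbols arrive after that packet.

For fixed offsets $m$, put $C_j=p_j+F_j(0)$ and $V^m_{\bar k+1}(e)=\Gamma_{\bar k+1}(e-m_{\bar k+1})^2$, and define
$$V_j^m(e)=\Gamma_j(e-m_j)^2+\min\{C_j,\ \mathbb EV^m_{j+1}(Ae+W)\}.$$
Let $\varrho^\sharp$ denote the symmetric decreasing rearrangement of an integrable function $\varrho\ge0$. We claim that
$$\int V_j^m\varrho\ge\int V_j\varrho^\sharp.\tag{16}$$

Among all centers $m_j$ and all sets of a given measure, the integral of $(e-m_j)^2$ is smallest for an interval centered at $m_j$. The layer-cake formula therefore gives $\int(e-m_j)^2\varrho\ge\int e^2\varrho^\sharp$. This handles the quadratic term and the case $j=\bar k+1$.

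Assume (16) at $j+1$. Let $\varrho_1$ be the restriction of $\varrho$ to the set where continuing attains the minimum. Write $\mathcal A\varrho(y)=\int\varphi(y-Ae)\varrho(e)\,de$.

Riesz's inequality [21, Theorem 3.7] states that $\iint f_1(y)f_2(y-z)f_3(z)\,dy\,dz$ does not decrease when the three nonnegative functions are replaced by their rearrangements. It gives
$$\int_I(\mathcal A\varrho_1)^\sharp\le\int_I\mathcal A(\varrho_1^\sharp)$$
for every centered interval $I$. The two functions have equal mass, and $V_{j+1}$ is even and nondecreasing in $|e|$. Hence
$$\int V^m_{j+1}\,\mathcal A\varrho_1\ge\int V_{j+1}(\mathcal A\varrho_1)^\sharp\ge\int V_{j+1}\,\mathcal A(\varrho_1^\sharp)=\int F_j(Ae)\varrho_1^\sharp(e)\,de.$$
Since $\varrho_1^\sharp\le\varrho^\sharp$, the minimum term in $V^m_j$ contributes at least
$$C_j\int(\varrho^\sharp-\varrho_1^\sharp)+\int F_j(Ae)\varrho_1^\sharp\ge\int\min\{C_j,F_j(Ae)\}\,\varrho^\sharp.$$
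This proves (16).

We now show, by backward induction on $\tau\in\mathcal K$, that the conditional cost remaining after a transmission at $\tau$ is at least $F_\tau(0)$. By the induction hypothesis, it is at least the stopping value $\int V^m_{\tau+1}\varphi$ for the offsets determined at $\tau$. By (16), this is at least $\int V_{\tau+1}\varphi=F_\tau(0)$.

The same argument at the start, with $\varrho=\rho=\rho^\sharp$, bounds the total below by $\int V_0\rho=v(p)$. Equation (2) completes the proof. ∎

## Appendix IV

*Proof of Theorem 4.* Choose $s_0>0$ and an open ball $\mathcal U\subset(0,\lambda)^{\mathcal K}$ around $p^*$ on which $|\operatorname{VoI}_k|+\|\nabla_e\operatorname{VoI}_k\|\ge s_0$ for all slots and types. Write its radius as $Tr_0$. A price vector defined only on later slots is extended by the earlier coordinates of $p^*$.

*Step 1: smoothness in the price.* We claim that $F_k(x;p)-\|x\|^2_{\Gamma_{k+1}}$ is smooth on $\mathbb R^n\times\mathcal U$, with bounded derivatives of every order. For $k=\bar k$ it is constant.

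Suppose the claim holds at $k$, and let $f=\operatorname{VoI}_k(y;p)$. On $\{f<s_0\}$ the quantity $\|Ay\|_{\Gamma_{k+1}}$ is bounded, so $f$ and all its derivatives are bounded there. By (4),
$$F_{k-1}(x;p)=\|x\|^2_{\Gamma_k}+\operatorname{tr}(\Gamma_kK_W)+F_k(0;p)+p_k+\int_{f<0}f\,\varphi(y-x)\,dy.$$

Let $\chi$ be a smooth cutoff that equals $1$ near $0$ and is supported in $(-s_0/2,s_0/2)$. The field $\mathbf v=\chi(f)\nabla_yf/\|\nabla_yf\|^2$ is smooth and bounded together with its derivatives. Consider finite sums $u$ of terms $u_\alpha(y,p)\,\partial^\alpha\varphi(y-x)$, where each $u_\alpha$ is smooth and is bounded together with its derivatives on $\{f<s_0\}$. For such $u$,
$$\partial_{p_l}\int_{f<0}u\,dy=\int_{f<0}\big[\partial_{p_l}u-\operatorname{div}_y(u\,\partial_{p_l}f\;\mathbf v)\big]\,dy.$$
To verify this, replace the indicator by a smooth step $\Theta(f)$ whose derivative is supported where $\chi=1$. Then $\partial_{p_l}\Theta(f)=\partial_{p_l}f\;\mathbf v\cdot\nabla_y\Theta(f)$. Integrate by parts in $y$, and pass to the limit in the identity integrated over $p_l$.

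The new integrand has the same form, as does any $x$-derivative of $u$. Since the derivatives of $\varphi$ are integrable, iteration proves the claim at $k-1$.

*Step 2: the price forecast is nearly a martingale.* Let every team except $i$ use $\xi^{\rm rs}$. The event that a given record occurs is an intersection of events, each involving the variables of only one team. Hence, given $\mathcal H_k$ and team $i$'s private history, the errors $e^j_k$ for $j\ne i$ are independent with laws $b_k^j$, whatever policy team $i$ uses.

Call $\mathcal H_k$ *good* if $\|p^{[k]}-p^*\|\le(k+1)r_0$. By (8), $\mathcal H_0$ is good for large $N$. Fix a good record with $k<\bar k$, and fix an action of team $i$.

Let $q_j$ be the transmission probability under $b^j_k$. Let $\nu_j^a$ be the law of the pair $(\omega_j,(1-a)Ae)$ when $e\sim b_k^j$ is conditioned on the policy prescribing action $a$. Put
$$\bar\mu=\frac1N\sum_j\big(q_j\nu_j^1+(1-q_j)\nu_j^0\big),\qquad \Delta=\frac1N\sum_j(\gamma_k^j-q_j)(\nu_j^1-\nu_j^0).$$
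There are at most $|\Omega|T$ belief classes. Moment bounds for sums of independent centered Bernoulli variables therefore give, in total variation norm,
$$\|\mathbb E\Delta\|\le2/N,\qquad\mathbb E\|\Delta\|^2\le C/N,\qquad\mathbb E\|\Delta\|^4\le C/N^2.\tag{17}$$

For a measure $\mu$ on pairs $(\omega,x)$, let $\mathcal G_\mu(p)$ be the $\mu$-integral of the load vector of $\zeta^p$ on slots $k+1,\dots,\bar k$, started from $e_{k+1}=x+W$. This load vector is a supergradient of the concave function $F_k^\omega(x;\cdot)$. By Step 1, $\mathcal G_\mu=\int\nabla_pF_k^\omega\,d\mu$ on $\mathcal U$.

Let $\bar p$ be the part of $p^{[k]}$ after slot $k$, and let $p'=p^{[k+1]}$. By construction,
$$\bar p=\lambda\mathcal G_{\bar\mu}(\bar p),\qquad p'=\lambda\mathcal G_{\bar\mu+\Delta}(p').$$
By (8), $\|p'-\bar p\|\le C\|\Delta\|$. Markov's inequality and (17) then give
$$\Pr(\mathcal H_{k+1}\text{ is not good})\le C/N^2.\tag{18}$$

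The Jacobian $S=\nabla\mathcal G_{\bar\mu}(\bar p)$ is symmetric and negative semidefinite, so $\|(I-\lambda S)^{-1}\|\le1$. If $p'\in\mathcal U$, Taylor's formula gives, uniformly in $x$,
$$p'-\bar p=\lambda(I-\lambda S)^{-1}\mathcal G_\Delta(\bar p)+\mathcal O(\|\Delta\|^2),$$
$$F_k(x;p')-F_k(x;\bar p)=\nabla_pF_k(x;\bar p)\cdot(p'-\bar p)+\mathcal O(\|\Delta\|^2).$$
If $p'\notin\mathcal U$, then $\|\Delta\|\ge c$, and both formulas hold because all their terms are bounded. Since $\mathcal G_\Delta$ is linear in $\Delta$, (17) yields
$$\sup_x\big|\mathbb EF_k(x;p^{[k+1]})-F_k(x;p^{[k]})\big|\le C/N.\tag{19}$$

*Step 3: the action values are accurate.* By the conditional independence in Step 2, team $i$ faces a Markov decision problem with state $(\mathcal H_k,e^i_k)$. Let $\mathcal Q_k^N(\mathcal H,e,a)$ be its optimal action value, counting error costs and prices from slot $k$ onward. Compare it with
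$$\mathcal Q_k(e,a;p)=\|e\|^2_{\Gamma_k}+ap_k+F_k((1-a)Ae;p).$$
All prices lie in $[0,\lambda]$, so both values lie between $\mathcal Q_k(e,a;0)$ and $\mathcal Q_k(e,a;0)+\lambda T$. We claim that on good records
$$\sup_{e,a}\big|\mathcal Q^N_k(\mathcal H_k,e,a)-\mathcal Q_k(e,a;p^{[k]})\big|\le C/N.\tag{20}$$

The current expected price is $\mathbb E[\tilde p_k\mid\mathcal H_k]=p_k^{[k]}+\lambda(1-q_i)/N$. This proves (20) at $\bar k$.

For $k<\bar k$, replace $\mathcal Q^N_{k+1}$ by $\mathcal Q_{k+1}(\cdot\,;p^{[k+1]})$ in Bellman's equation. By induction and (18), the error is at most $C/N+\lambda TC/N^2$. The noise $W_k^i$ is independent of $\mathcal H_{k+1}$, so the continuation term becomes $\mathbb EF_k((1-a)Ae;p^{[k+1]})$. Now (19) gives (20).

*Step 4: the gap.* Let team $i$ also use $\xi^{\rm rs}$. Telescoping shows that its excess cost over a best response is
$$\frac1T\sum_{k\in\mathcal K}\mathbb E\Big[\mathcal Q_k^N(\mathcal H_k,e^i_k,\gamma^i_k)-\min_a\mathcal Q^N_k(\mathcal H_k,e^i_k,a)\Big].$$
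The action $\gamma_k^i$ minimizes $\mathcal Q_k(e^i_k,\cdot\,;p^{[k]})$, so each bracket is at most $2\lambda T$. By (18), records that are not good contribute $\mathcal O(N^{-2})$.

On a good record, (20) bounds the bracket by
$$\frac{2C}N\;\mathbb I\Big[|\operatorname{VoI}_k(e_k^i;p^{[k]})|\le\frac{2C}N\Big].$$
Given $\mathcal H_k$, the error $e^i_k$ has law $b_k^i$, which is either $\rho$ or a mixture of the laws $\mathcal N(x,K_W)$. Lemma 2 holds on $\mathcal U$ with $\theta=1$, so this event has probability $\mathcal O(1/N)$. The total is $\mathcal O(N^{-2})$, uniformly in $i$. ∎
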